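# The Probability of Fairness in the Multi-Secretary Problem

Claude

*Autonomous unpublished manuscript*

When $m$ candidates arrive in random order and voters with cardinal ballots irrevocably hire up to $k$ of them, what is the best probability of a proportional committee that a rule can guarantee? For Proportional Justified Representation and Strong Justified Representation, and $m$ large in terms of $k$, we show that the answer is $1/k!$ up to a factor polynomial in $k$. A polynomial-time rule attains it. For Extended Justified Representation and every fixed $k\ge 20$, the answer tends to zero as $m^{-\Theta(k)}$, even if all scores lie in $\{0,2,3\}$. Up to the constant in the exponent, no rule beats a blind guess. For large $k$, both obstacles survive a small constant-factor increase in the size required of cohesive groups.

**Contents.** 1 Introduction · 2 Preliminaries · 3 Proportional Selection against the Odds · 4 Proportional Selection with Nearly Optimal Risk · 5 Concluding Discussion

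## 1 Introduction

In the *secretary problem*, a decision maker meets candidates in random order and must accept or reject each on the spot. She can hire the best one with probability $1/e$, however many apply [Dynkin, 1963]. Papasotiropoulos and Pishbin [2025] replaced her by an electorate that casts cardinal ballots and fills $k$ seats. They showed that strong proportionality axioms cannot be guaranteed online, and proposed satisfying them with some probability instead. For elections in which each voter gives a positive score to at most one candidate, their Theorem 6 states that their Online Method of Equal Shares satisfies Extended Justified Representation (EJR) with probability $e^{-k}$ as $m\to\infty$.

We ask what takes the place of $1/e$: *what is the largest probability of a proportional outcome that can be guaranteed in all elections?* The natural guess is $e^{-k}$, since $k$ equal groups with disjoint interests pose $k$ independent secretary problems. The elections covered by the theorem above do not test this guess. In them, hiring every candidate supported by a $1/k$ fraction of the voters gives EJR with certainty. Overlapping interests force a different kind of gamble.

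**Example 1.** *Three board members fill $k=3$ positions. Each has a personal favorite, and the first two also value a generalist $b$. The scores of candidate $b'$ are either both $0$ or both $2$.*

| | $a_1$ | $a_2$ | $a_3$ | $b$ | $b'$ |
|---|---|---|---|---|---|
| Member 1 | 3 | 0 | 0 | 2 | ? |
| Member 2 | 0 | 3 | 0 | 2 | ? |
| Member 3 | 0 | 0 | 3 | 0 | 0 |

*Under EJR, each member deserves utility 3. If $b'$ is worthless, the only acceptable committee is $\{a_1,a_2,a_3\}$. If $b'$ is a twin of $b$, one of the first two members deserves utility 4, and the only acceptable committee is $\{b,b',a_3\}$. A board that meets $b$ first must bet on whether a twin will follow.*

Our question connects two lines of work. In *online selection*, Kleinberg [2005] maximizes the expected total value of $k$ hires, and Vanderbei [1980] studies the probability of hiring exactly the best subset. Neither involves conflicting voters. In *proportional representation*, Do et al. [2022] show that with approval ballots, Proportional Justified Representation (PJR) can be guaranteed online and EJR cannot. For cardinal ballots offline, Baharav et al. [2026] obtain PJR from the Expanding Approvals Rule. They also prove that rules electing one candidate at a time cannot satisfy EJR, even with bounded lookahead. The tension in Example 1, between personal favorites and shared candidates, also drives their hardness reductions. We know of no earlier work that determines the order of the optimal success probability for an axiom that cannot be guaranteed online.

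**Contributions.** The guess $e^{-k}$ is wrong, in different ways for different axioms. The table gives the best probability that can be guaranteed under cardinal ballots. Upper bounds assume that $m$ is large in terms of $k$.

| Axiom | Best probability | Source |
|---|---|---|
| EJR, fixed $k\ge20$ | $m^{-\Theta(k)}$ | Theorem 1 |
| PJR or strong-JR | between $\frac1{e(k+1)!}$ and $\frac{k^{O(1)}}{k!}$ | Theorem 2 |
| PJR or strong-JR for $\delta$-cohesive groups, some constant $\delta>1$, large $k$ | $k^{-\Theta(k)}$ | Theorem 3 |
| EJR up to one candidate, or EJR for 2-cohesive groups | at least $\frac1{e(k+1)!}$ | Theorem 5 |

The upper bounds apply to all online rules, including randomized ones with unlimited running time. The lower bounds that are independent of $m$ come from one framework (Theorem 4). It reproduces the exact outcome of any sequential offline rule, such as the Method of Equal Shares (MES), with probability at least $1/(e(k+1)!)$ in every election.

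## 2 Preliminaries

An *election* $E=(C,V,k,\{u_i\}_{i\in V})$ has $m$ candidates, $n$ voters and a committee size $2\le k<m$. Voter $i$ gives a score $u_i(c)\ge0$ to each candidate $c$, and $u_i(W)=\sum_{c\in W}u_i(c)$. A *committee* is a set of at most $k$ candidates. The *support* of a candidate is the set of voters who give it a positive score. A candidate with empty support is *null*.

An *online rule* knows $n$, $m$ and $k$, and may use randomness. Candidates arrive in uniformly random order. On each arrival, the rule learns the candidate's name and scores, and irrevocably hires or rejects it. We may generate the order by giving the candidates independent uniform *arrival times* in $[0,1]$.

### 2.1 Fairness Axioms and Their Probabilities

EJR and PJR are due to Aziz et al. [2017] and Sánchez-Fernández et al. [2017]. Their cardinal versions are due to Peters et al. [2021] and Los et al. [2022], and strong-JR to Papasotiropoulos and Pishbin [2025].

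**Definition 1.** Let $T\subseteq C$ be nonempty, let $\alpha:T\to\mathbb R_{\ge0}$, and write $\alpha(T)=\sum_{c\in T}\alpha(c)$. A group $S\subseteq V$ is *$(\alpha,T)$-cohesive* if $|S|\ge|T|n/k$ and $u_i(c)\ge\alpha(c)$ for all $i\in S$ and $c\in T$. A committee $W$ satisfies

- *EJR* if $\max_{i\in S}u_i(W)\ge\alpha(T)$ for every such group;
- *strong-JR* if the same holds whenever $|T|=1$;
- *PJR* if $\sum_{w\in W}\max_{i\in S}u_i(w)\ge\alpha(T)$ for every such group.

Papasotiropoulos and Pishbin consider three relaxations. We combine two of them and keep the third separate.

**Definition 2.** For $\beta,\delta\ge1$, the *$(\beta,\delta)$-relaxation* of an axiom replaces $\alpha(T)$ by $\alpha(T)/\beta$. It applies only to *$\delta$-cohesive* groups, those with $|S|\ge\delta|T|n/k$. *EJR up to one candidate* asks that $u_i(W\cup\{c\})\ge\alpha(T)$ for some $i\in S$ and $c\in C$.

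**Definition 3.** For an axiom $A$, let
$$P_A(k,m)=\sup_{\mathcal R}\ \inf_E\ \Pr[\mathcal R(E)\text{ satisfies }A],$$
where $\mathcal R$ ranges over online rules and $E$ over elections with committee size $k$ and $m$ candidates.

To bound $P_A$ from above, it suffices to give a distribution over elections on which every deterministic rule rarely succeeds. We pad these elections with null candidates so that they have exactly $m$ candidates.

## 3 Proportional Selection against the Odds

We begin with EJR, where the obstacle is a bet on candidates who may never come. We then turn to its weakenings, where the obstacle is the order of arrival.

### 3.1 The Odds of Extended Justified Representation

**Theorem 1.** *Let $A$ be the $(\beta,\delta)$-relaxation of EJR, with $1\le\beta<4/3$ and $1\le\delta\le1.02$. Put $K=\lfloor k/\delta\rfloor$ and $q=\lfloor K/20\rfloor-(k-K)$. If $q\ge1$, then*
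$$m^{-k}\le P_A(k,m)\le O_k\big(m^{-q/200}\big).$$
*The upper bound holds even if all scores lie in $\{0,2,3\}$.*

For exact EJR we have $q=\lfloor k/20\rfloor$. For every permitted $\delta$ we have $q\ge k/40$ once $k\ge500$.

The idea is to hide the twins of Example 1 among many candidates who have none. The difficulty is that EJR only asks for one satisfied voter per group, so a rule could try to cheat with overlapping substitutes. The following set system, obtained by a Gilbert–Varshamov type argument, prevents this.

**Lemma 1.** *For all large $s$ there is a family $\mathcal F$ of $\lceil e^{0.14s}\rceil$ subsets of $[20s]$, each of size $2s$, with the following properties.*

*(a) For any $r$ distinct members, $1\le r\le20$, at least $2s$ points lie in an odd number of them.*

*(b) Every set of at most $s$ points is disjoint from at least $e^{0.028s}$ members.*

*Proof.* Draw the members independently and uniformly among the sets of size $2s$.

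Property (a) is trivial for $r=1$. For $r\ge2$, first consider $r$ independent sets that contain each point independently with probability $0.1$. The number of points covered an odd number of times is binomial with parameters $20s$ and $p_r=(1-0.8^r)/2$. By the Chernoff bound, it is below $2s$ with probability at most $e^{-g(r)s}$, where
$$g(r)=10(p_r-0.1)^2/p_r .$$
The function $g$ is increasing, and $g(2)>0.35$, $g(3)>0.84$, $g(6)>1.95$, $g(14)>2.98$. Hence $g(r)\ge0.145r$ for $2\le r\le20$.

Each of these sets has size exactly $2s$, its most likely size, with probability at least $1/(20s+1)$. Conditioning on the sizes and taking a union bound, (a) fails with probability at most
$$\sum_{r=2}^{20}\Big((20s+1)\lceil e^{0.14s}\rceil e^{-0.145s}\Big)^r=o(1).$$
The case $r=2$ also shows that the drawn sets are distinct.

For (b), a random member avoids a fixed set of $s$ points with probability
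$$\prod_{i=0}^{s-1}\frac{18s-i}{20s-i}\ge(17/19)^s\ge e^{-0.1113s}.$$
So at least $2e^{0.028s}$ members avoid it in expectation, for large $s$. By the Chernoff bound and a union bound, (b) fails with probability at most $2^{20s}\exp(-e^{0.028s}/4)=o(1)$. ∎

*Proof of Theorem 1.* An EJR committee always exists [Peters et al., 2021], and adding candidates preserves EJR. Hiring a uniformly random set of $k$ candidates therefore succeeds with probability at least $m^{-k}$.

*The election.* For the upper bound, let $m$ be large, and put $s=\lfloor\frac14\ln(m/k)\rfloor$ and $\pi=e^{-0.02s}$. There are $n=Ks$ voters, so $s\ge\delta n/k$. They form $\lfloor K/20\rfloor$ *blocks* of $20s$ voters and $K\bmod20$ leftover groups of $s$ voters. Each leftover group scores one private candidate at 3. Each block has the following candidates, and all unspecified scores are 0.

- For every set of $s$ voters of the block, a *narrow* candidate receives score 3 from that set.
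- For every $F\in\mathcal F$, viewed as a set of voters of the block, there is a pair of named candidates. A *wide* candidate of this pair receives score 2 from $F$. With probability $\pi$ both are wide, and we call them *twins*. Otherwise, a uniformly chosen one is wide and the other is null.

All pairs are drawn independently. A block has at most $(20e)^s+2|\mathcal F|\le e^{4s}$ candidates, so there are at most $m$ candidates before padding.

Call the election *rich* if, in every block, every set of at most $s$ voters is disjoint from the support of some twins. By Lemma 1(b), the election fails to be rich with probability at most $k2^{20s}\exp(-e^{0.008s})=o(\pi^q)$.

*Twins must be hired.* Let $W$ satisfy $A$ in a rich election. Utilities are integers and $\beta<4/3$. Thus the support of each narrow or private candidate contains a voter with utility at least 3, and the support of each pair of twins contains a voter with utility at least 4. In particular, all private candidates are hired, and more than $19s$ voters of each block have utility at least 3.

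Fix a block. Let each narrow hire charge 2 to each of its supporters, and each wide hire charge 1. Every such hire charges $2s$ in total. A voter with utility at least 3 is charged at least 2. So the block has more than 19 narrow or wide hires. Since $|W|\le k$, at most $k-K$ blocks have more than 20, and hence at least $q$ blocks have exactly 20.

Consider a block with exactly 20. Define a voter's *excess* as her charge minus 2 if her utility is at least 3, and as her whole charge otherwise. Excesses are nonnegative integers, and their sum is less than $40s-38s=2s$.

Suppose no wide candidate of the block is hired. Then every voter with utility at least 4 has excess at least 2, so there are fewer than $s$ such voters. By richness, some twins' support avoids them all, a contradiction.

Suppose that some wide candidates are hired, but no pair of twins. Their supports are distinct members of $\mathcal F$. By Lemma 1(a), at least $2s$ voters support an odd number of them. Each such voter has odd, hence positive, excess. This is again a contradiction. Therefore $W$ contains at least $q$ pairs of twins.

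*Twins cannot be predicted.* Fix the arrival order. Say that the rule *bets* when it hires a wide candidate that is the first of its pair to arrive. The bet *wins* if the second candidate is wide too. Conditional on everything seen so far, and on the outcomes of all earlier bets, a bet wins with probability
$$\frac{\pi}{\pi+(1-\pi)/2}\le2\pi .$$
The rule makes at most $k$ bets and needs $q$ wins. It thus succeeds with probability at most $\binom kq(2\pi)^q+o(\pi^q)$. Finally, $\pi\le e^{0.02}(m/k)^{-1/200}$. ∎

The proof works for every arrival order fixed in advance, even if the rule knows the order and the distribution of the election.

### 3.2 The Odds of Weaker Axioms

For PJR and strong-JR the dependence on $m$ disappears, but the dependence on $k$ is worse than exponential.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $A$ be PJR or strong-JR, or the $(\beta,1)$-relaxation of either for any $\beta\ge1$. For every $k$ and all sufficiently large $m$,*
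$$\frac1{e(k+1)!}\le P_A(k,m)\le\frac{k^{c_0}}{k!}.$$

This is not an artifact of groups that meet their quota exactly.

**Theorem 3.** *There are constants $\delta>1$ and $c_1>0$ with the following property. Let $A$ be the $(\beta,\delta)$-relaxation of PJR or strong-JR, for any $\beta\ge1$. For all large $k$, and all $m$ sufficiently large in terms of $k$,*
$$\frac1{e(k+1)!}\le P_A(k,m)\le k^{-c_1k}.$$

The lower bounds are proved in Section 4. For the upper bounds, we build an election in which each hire reveals which candidate must be hired next. A rule can afford to break only a few links of this chain, so we arrange the links in a graph that keeps long paths after deletions. The idea is borrowed from pointer chasing in random-order streams [Chakrabarti et al., 2008] and from proofs of sequential work on depth-robust graphs [Mahmoody et al., 2013].

**Lemma 2.** *Let $2\le K\le k$, and let $G$ be a directed graph on $[K]$ whose edges go from smaller to larger vertices. Suppose each vertex is incident to at most $\Delta\ge1$ edges. Let $\mathcal Z$ consist of all vertex sets of size at most*
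$$z=2\Delta(\Delta+1)^2(k-K+1).$$
*Suppose that for every $Z\in\mathcal Z$, the graph $G-Z$ contains vertex-disjoint directed paths whose numbers of edges $r_1,\dots,r_p$ satisfy $r_1!\cdots r_p!\ge\Phi$. Let $A$ be the $(\beta,\delta)$-relaxation of PJR or strong-JR, with $\delta\le k/K$. Then $P_A(k,m)\le8|\mathcal Z|/\Phi$ for all sufficiently large $m$.*

*Proof.* We call the vertices *stages*. Stage $i$ is a *predecessor* of stage $j$ if $(i,j)$ is an edge.

*The election.* Let $M$ be a large integer and put $N_j=M^{(\Delta+1)^j}$. Choose $h$ with $2^h>N_K$, and put $b=2^{h-2}$ and $s=2\Delta b$.

Each edge $e$ has a block of $4b$ voters, identified with $\mathbb F_2^h$. Each stage $j$ has $2b(\Delta-\deg j)$ private voters. Thus $n=Ks$ and $s\ge\delta n/k$. For each edge $e$ leaving stage $i$, fix a set $\Lambda_e$ of $N_i$ nonzero vectors, called *labels*.

Stage $j$ has one candidate for each choice of *input labels* $\lambda_e\in\Lambda_e$ on the edges entering $j$. This gives at most $N_{j-1}^{\Delta}\le N_j/M$ candidates. Each candidate also receives an independent uniform *output label* $\mu_e\in\Lambda_e$ for each edge leaving $j$. Its support consists of

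- the private voters of $j$;
- the voters $x$ with $\langle\lambda_e,x\rangle=1$ in the block of each entering edge $e$;
- the voters $x$ with $\langle\mu_e,x\rangle=0$ in the block of each leaving edge $e$.

These $s$ voters all give it the score $(\beta k+1)^{K+1-j}$, which we call its *value*. In addition, for every set of $s$ voters there is a *filler* of value 1 with that support. The output labels are the only randomness, and those of a candidate are revealed only when it arrives.

Distinct labels are linearly independent. So two candidates at opposite ends of an edge share no supporter if their labels on it agree, and share $b$ supporters otherwise. Two candidates of the same stage share at least $b$ supporters in each incident block.

*A successful committee follows most edges.* Let $W$ satisfy $A$. Then:

> (★) Every non-null candidate $c$ shares a supporter with some hire whose value is at least that of $c$.

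Otherwise, the hires meeting the support of $c$ would have total value less than $1/\beta$ times the value of $c$, which violates either version of $A$.

By (★) for the fillers, fewer than $s$ voters support no hire. Define a voter's *overlap* as the number of hires she supports minus one, or as zero if she supports none. The total overlap is less than
$$ks-(n-s)=2\Delta(k-K+1)b.$$

Call a stage *crowded* if it has at least two hires. Call an edge *broken* if both ends have exactly one hire and their labels on it differ. Suppose there are $d$ crowded stages and $f$ broken edges.

A broken edge has overlap at least $b$ in its block. So does an edge with one crowded end. An edge with two crowded ends has overlap at least $4b$, because four hires each cover half of its block. Every private voter of a crowded stage has overlap at least 1. Summing gives
$$\Delta d+f<2\Delta(k-K+1).\tag{1}$$

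A stage with no hire must have a crowded predecessor. If it had none, consider a candidate of that stage whose input labels agree with all the hires of its predecessors. This candidate could share supporters only with hires of smaller value, contradicting (★).

Call a stage *sound* if it and each of its predecessors have exactly one hire, and no edge entering it is broken. Call it *settled* if it and all its predecessors are sound. An unsettled stage is reachable in at most three steps from a crowded stage, or in at most one step from the head of a broken edge. By (1), the number of unsettled stages is at most
$$d(1+\Delta+\Delta^2+\Delta^3)+f(1+\Delta)\le(\Delta d+f)(\Delta+1)^2\le z.$$

*Two unlikely events.* Divide $[0,1]$ into $Q=K^2$ equal *slots*. Fix a stage and all but one of its input labels, and consider the candidates obtained by varying the remaining label. There are at least $M$ of them. Call the arrival times *balanced* if, for every such collection, no slot contains more than a fraction $(1+1/K)/Q$ of it.

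The number of collections is polynomial in $M$. By the Chernoff bound, the times are balanced with probability $1-o(1)$ as $M\to\infty$. From now on, fix balanced times and a deterministic rule.

Say that the rule is *lucky* if some hire's input label on an edge $(i,j)$ equals the output label on that edge of a stage-$i$ candidate who arrives later. Stage $i$ has at most $N_i/M$ candidates, and each unseen label is uniform among $N_i$ values. So the rule is lucky with probability at most $k\Delta/M$. If it is not lucky, the hire of every sound stage arrives after the hires of its predecessors.

*The right order is unlikely.* Fix $Z\in\mathcal Z$ and paths in $G-Z$ as in the statement. Let $R$ be the set of stages on these paths other than their starting points. Fix an assignment $y:R\to[Q]$ of slots that is nondecreasing along each path.

Call a stage candidate *due* if, when it arrives, every predecessor of its stage already has a hire, and its input labels agree with the output labels of the earliest such hires. Each stage has at most one due candidate. Whether a candidate is due is determined before its output labels are revealed.

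A stage $j\in R$ is *tested* at the first moment when due candidates of all its predecessors have arrived. Their output labels then specify one candidate of stage $j$. The test is *passed* if that candidate lies in slot $y(j)$.

The last label involved in a test is uniform and independent of the past. By balance, the test is passed with conditional probability at most $(1+1/K)/Q$. Tests occurring at the same moment use different edges, and so use independent labels. Each stage is tested at most once. Hence all stages of $R$ are tested and pass with probability at most $((1+1/K)/Q)^{|R|}$.

Now suppose that the rule succeeds, is not lucky, and has $Z$ as its set of unsettled stages. For each $j\in R$, the hires of the predecessors of $j$ are due, and the candidate they specify is the hire of $j$. These hires arrive in order along each path. So all tests are passed for some nondecreasing $y$. The number of such assignments is
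$$\prod_{a=1}^p\binom{Q+r_a-1}{r_a}\le\frac{(Q+K)^{|R|}}{\Phi}.$$
The event in question therefore has probability at most $(1+1/K)^{2|R|}/\Phi\le e^2/\Phi$. Summing over $Z$, the rule succeeds with probability at most $e^2|\mathcal Z|/\Phi+o(1)$. Take $M$ large and pad with null candidates. ∎

*Proof of the upper bound in Theorem 2.* Take $K=k$, with edges $(j,j+1)$ and $(j,j+201)$ wherever both ends lie in $[k]$. Then $\Delta=4$ and $z=200$. We may assume $k>41000$, since otherwise the bound is trivial with $c_0=41000$.

Any $Z\in\mathcal Z$ misses some residue class modulo 201. Walk from the first member of that class to the last. Between consecutive members, take the 201 short edges if they avoid $Z$, and take the long edge otherwise. At most 200 long edges are used. The resulting path has at least
$$k-2\cdot201-200\cdot201=k-40602$$
edges. Lemma 2 applies with $\Phi=(k-40602)!$ and $|\mathcal Z|\le(k+1)^{200}$, and gives $P_A(k,m)\le k^{41000}/k!$. ∎

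*Proof of the upper bound in Theorem 3.* We use the following theorem of Schnitger [1983]. For each fixed $\varepsilon<1$, there are acyclic digraphs of bounded degree with at most $t2^{t+2}$ vertices, for $t=1,2,\dots$, from which $\Omega(t2^t)$ edges must be removed to reduce the depth to $2^{\varepsilon t}$.

Take $\varepsilon=2/3$ and the largest $t$ with $t2^{t+2}\le K$, and add isolated vertices. Deleting a vertex removes a bounded number of edges. We thus obtain constants $\Delta$ and $a>0$ such that, for every large $K$, some acyclic digraph on $K$ vertices has degree at most $\Delta$ and keeps a path of $r=\lceil\sqrt K\rceil$ edges after any $aK$ vertices are deleted. Number its vertices in topological order.

Choose $\delta>1$ with $2\Delta(\Delta+1)^2(\delta-1)\le a/4$, and let $K=\lfloor k/\delta\rfloor$. For large $k$ we have $z\le aK/2$. After deleting any $Z\in\mathcal Z$, we can therefore extract $p=\lfloor aK/(2r+2)\rfloor$ disjoint paths of $r$ edges, one after another. Lemma 2 applies with $\Phi=(r!)^p=k^{\Omega(k)}$ and $|\mathcal Z|\le2^k$. ∎

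## 4 Proportional Selection with Nearly Optimal Risk

In the elections of Theorem 2, a rule essentially needs the winners to arrive in the right order. We now show that, up to a factor $e(k+1)$, this is the only price of bringing a sequential rule online.

### 4.1 Bringing Sequential Rules Online

**Definition 4.** An offline rule is *sequential* if it elects candidates $w_1,w_2,\dots$ in rounds, as follows. In round $j$, it declares each unelected candidate eligible or ineligible. It then strictly ranks the unelected candidates, with the eligible ones first. The eligibility of $c$, and its rank relative to $c'$, depend only on $n$, $k$, and the names and scores of $w_1,\dots,w_{j-1},c,c'$. The top candidate is elected if it is eligible. The rule stops if there is no eligible candidate, or after $k$ rounds.

Like the algorithm of Bateni et al. [2013], our rule solves one secretary problem per seat. It does not divide the stream into fixed segments. Instead, all the candidates rejected so far serve as the sample for the next seat.

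**Algorithm 1: Online version of a sequential rule $\mathcal R$**

1. Draw $t$ from the binomial distribution with parameters $m$ and $1/(k+1)$. Reject the first $t$ candidates, and let $W$ be the empty sequence.
2. When a later candidate $c$ arrives, consider round $|W|+1$ of $\mathcal R$, with $W$ as the winners so far. If $|W|<k$, and $c$ is eligible and outranks every rejected candidate, hire $c$ and append it to $W$. Otherwise reject $c$.
3. Return $W$.

**Theorem 4.** *For every sequential rule $\mathcal R$ and every election $E$, Algorithm 1 returns a committee, and this committee equals $\mathcal R(E)$ with probability at least $1/(e(k+1)!)$.*

*Proof.* Step 2 never hires more than $k$ candidates. In terms of arrival times, Step 1 rejects exactly the candidates who arrive before $\tau=1/(k+1)$.

Let $w_1,\dots,w_r$ be the offline winners, and call the other candidates *losers*. If $r=0$, nobody is eligible and the claim is immediate. Otherwise, the winners' arrival times satisfy $\tau<t_1<\dots<t_r$ with probability
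$$\frac{(1-\tau)^r}{r!}\ge\frac{(1-\tau)^k}{k!}\ge\frac1{e\,k!}.$$

Condition on such times, and put $t_0=\tau$. Let $L_j$ be the set of losers who arrive before $t_j$. Let $\mathcal E_j$ be the event that $L_j$ is empty, or that its best member in the offline round-$j$ ranking arrives before $t_{j-1}$.

Suppose that $\mathcal E_1,\dots,\mathcal E_r$ all hold, and that the hires up to time $t_{j-1}$ are $w_1,\dots,w_{j-1}$. Every loser arriving between $t_{j-1}$ and $t_j$ is outranked by a rejected candidate, and is rejected too. The candidate $w_j$ is eligible and outranks all losers, so it is hired. After $w_r$, either the committee is full or nobody is eligible. By induction, the outcome is $\mathcal R(E)$.

Given $L_j$ and the arrival times of the losers outside it, the members of $L_j$ have independent uniform times in $[0,t_j]$. So $\mathcal E_j$ has conditional probability at least $t_{j-1}/t_j$. The same information determines $\mathcal E_{j+1},\dots,\mathcal E_r$. Hence
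$$\Pr[\mathcal E_1\cap\dots\cap\mathcal E_r]\ge\prod_{j=1}^r\frac{t_{j-1}}{t_j}=\frac{\tau}{t_r}\ge\frac1{k+1}.$$
Multiplying the two bounds proves the claim. ∎

### 4.2 Expanding Approvals, Equal Shares and a Variant

**Theorem 5.** *Each of the following can be achieved by an online rule with probability at least $1/(e(k+1)!)$ in every election:*

*(i) PJR and strong-JR together, in polynomial time;*

*(ii) EJR up to one candidate, and exact EJR if all scores are 0 or 1;*

*(iii) EJR for 2-cohesive groups.*

Part (i) supplies the lower bounds in Theorems 2 and 3.

*Proof.* By Theorem 4, it suffices to give a sequential rule for each part. Ties are broken by name.

(i) We use the Expanding Approvals Rule of Aziz and Lee [2020], in the cardinal form of Baharav et al. [2026]. Each voter starts with budget $k/n$. The *level* of a candidate $c$ is the largest $\theta>0$ such that the voters with $u_i(c)\ge\theta$ hold at least 1 in total. If there is no such $\theta$, then $c$ is ineligible. The rule elects a candidate of highest level and collects 1 from those voters, in order of their indices and without exceeding their budgets.

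This rule is sequential and runs in polynomial time. It satisfies PJR by Theorem 6 of Baharav et al. [2026]. For strong-JR, let at least $n/k$ voters each score $c$ at least $\theta>0$. While they have paid nothing and $c$ is unelected, $c$ has level at least $\theta$. So the rule continues, and charges voters only for candidates they score at least $\theta$. Eventually, either $c$ is elected or one of these voters pays for such a candidate.

(ii) MES is sequential, since the price at which a candidate is affordable depends only on its scores and the current budgets. It satisfies EJR up to one candidate, and exact EJR for approval ballots [Peters et al., 2021].

(iii) We modify MES by letting voters overdraw a halved budget. Put $\kappa=k/(2n)$, and call a voter *active* while she has paid less than $\kappa$ in total. The *price* of $c$ is the least $\rho$ such that
$$\sum_{i\text{ active}}\min\{\kappa,\rho u_i(c)\}=1.$$
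If there is no such $\rho$, then $c$ is ineligible. The rule elects a candidate of lowest price, and each active voter pays her term of the sum. Every voter pays less than $2\kappa=k/n$ overall. So fewer than $k$ candidates are elected, and the rule stops only when nobody is eligible. Let $W$ be its outcome.

Let $S$ be $(\alpha,T)$-cohesive with $|S|\ge2|T|n/k$, so that $\kappa\ge|T|/|S|$. We may assume that $\alpha$ is positive on $T$ and that $T\not\subseteq W$. Put $a=\max_{c\in T\setminus W}\alpha(c)$.

While all of $S$ is active, every unelected $c\in T$ has price at most $1/(|S|\alpha(c))$. Some voter of $S$ must therefore become inactive. Let $i$ be one who does so first, and let $x_w$ be $|S|$ times her payment for $w$. Then $\sum_{w\in W}x_w\ge|T|$.

Voter $i$ pays only in rounds that begin with all of $S$ active. The price bounds thus give $u_i(w)\ge ax_w$ for every $w\in W$, and also $u_i(w)\ge\alpha(w)x_w$ for $w\in T\cap W$. For $w\in T\cap W$ it follows that
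$$u_i(w)\ge\alpha(w)+a(x_w-1).$$
Indeed, if $x_w\le1$, this follows from $u_i(w)\ge\alpha(w)$. If $x_w>1$, it follows from $u_i(w)\ge x_w\max\{a,\alpha(w)\}$. Summing over $W$,
$$u_i(W)\ge\alpha(T\cap W)+a\big(|T|-|T\cap W|\big)\ge\alpha(T).\qquad∎$$

## 5 Concluding Discussion

The probability of success separates axioms that all look equally impossible when certainty is required. PJR and strong-JR behave like the classical secretary problem, in that the odds do not vanish as the pool of candidates grows. Their price is essentially that of one prescribed ordering of $k$ winners. For $k\ge20$, exact EJR has no guarantee of this kind, although allowing one extra candidate restores it.

The upper bounds concern the worst case, and we have not optimized their constants. The proof of Theorem 2 gives $c_0=41000$. It uses very large electorates and candidate pools, and scores of exponentially different sizes. These results therefore do not conflict with the good performance that Papasotiropoulos and Pishbin [2025] observe on real data.

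Several questions remain open. For EJR up to one candidate, and for exact EJR with approval ballots, we have proved only a lower bound. Is their optimal probability factorial or exponential in $k$? For EJR with $\delta$-cohesive groups and large $k$, the probability vanishes with $m$ at $\delta=1.02$ but not at $\delta=2$, and we do not know where the transition occurs. We also do not know the smallest committee size for which the probability of exact EJR tends to zero.
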